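# On the Onset of the Curse of Variance in High Dimensional Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares policy evaluation with polynomials of order $M$ in $d$ state variables has $N=\binom{M+d}{d}$ unknowns. Under Gaussian exploration it also suffers from the "Curse of Variance" of Goyal, Chakravorty, Wang and Mohamed. We determine how the two difficulties combine. The error covariance comes within a factor of two of its ideal value after $O(N)$ samples if and only if $M=O(d^{1/3})$. At this scale we find the exact limit of the smallest eigenvalue of the empirical Gram matrix. The number of samples needed per unknown is asymptotically that of a linear model until $M\approx0.579\,d^{1/3}$, and then it grows. We also give a formula for the logarithm of the sample complexity for all $M$ and $d$, with error $O(\sqrt d+M^{1/3})$.

## I. Introduction

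Evaluating a feedback policy by Dynamic Programming requires a representation of its cost-to-go. Polynomials of order $M$ on a $d$-dimensional state have $N=\binom{M+d}{d}$ coefficients, which is one form of the Curse of Dimensionality. Reinforcement Learning (RL) fits these coefficients to sampled transitions, and the accuracy of the fit depends on an empirical Gram matrix.

Goyal et al. [1] observed that under Gaussian exploration this matrix converges very slowly when $M$ is large. They called this a second curse, the Curse of Variance. Their analysis is for a scalar state, where their sufficient sample size in the Hermite basis is about $16^M$. This leaves a question: *for a vector state, do the two curses multiply?*

Earlier work suggests that they do. The classical stability bound for least squares [2] is vacuous for unbounded bases, and the survey [3] describes the Hermite case as poorly understood. Hampton and Doostan [4] use truncation to show that $N\log N$ times an exponential in $M$ suffices when $d=o(M)$. The sharpest related result that we know is due to Weinberger [5]. On Boolean cubes of unrestricted dimension, the worst $N$-dimensional space of degree $M$ polynomials needs $Ne^{2M+O(M^{1/3})}$ samples. His upper bound rests on hypercontractivity, so it also covers Gaussian sampling. A different sampling law combined with weights avoids the exponential factor [6], but our subject is the Gaussian exploration of [1].

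Random matrix theory supplies related results for square-free monomial features. Their bulk spectrum follows the Marchenko–Pastur law exactly when $M=o(\sqrt d)$ [7], and Xie [8] has found the limit at $M\asymp\sqrt d$. The bulk does not determine the smallest eigenvalue, however. The sharp result of Chafaï and Tikhomirov [9] for that eigenvalue assumes uniformly integrable squared marginals, which fails for polynomials once $M\to\infty$.

Our contributions are the following.

1. A sample size proportional to $N$ suffices if and only if $M^3=O(d)$. In this range neither an exponential nor a logarithmic factor is needed.
2. When $M^3/d$ converges, we compute the limit of the smallest Gram eigenvalue and the exact sample complexity constant. Both undergo a phase transition, although the bulk spectrum does not change.
3. We estimate the sample complexity for all $M$ and $d$. For $M^{1/3}\le d=o(M)$ it is $e^{2M}N^{1/6+o(1)}$, so only the sixth root of the number of unknowns multiplies the exponential.

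**Outline of Paper.** Section II formulates the problem. Section III locates the states on which a polynomial can concentrate. Section IV treats the critical scale, and Section V the general case. Section VI evaluates the formulas, and Section VII concludes. The proofs are in the Appendix.

## II. Problem Formulation

***System Model:*** Let $x_{t+1}=f(x_t)$, $x_t\in\mathbb R^d$, be the closed loop dynamics. The cost-to-go satisfies $J_t(x)=c_t(x)+J_{t+1}(f(x))$. As in [1], we study one backward step. Given $J_{t+1}$, we observe
$$c_t(x_i)+J_{t+1}(f(x_i))+v_i,\qquad i=1,\dots,R.$$

**Assumption 1.** $J_t$ lies in the space $\mathcal P_M$ of polynomials of total degree at most $M\ge1$. The states $x_i$ are i.i.d. nondegenerate Gaussian. The noises $v_i$ are i.i.d., independent of the states, with mean zero and variance $\sigma_v^2>0$.

Since $\mathcal P_M$ is invariant under affine changes of variable, we may take $x_i\sim\mathcal N(0,I_d)$.

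***Sample Complexity Problem:*** Let $\phi(x)\in\mathbb R^N$ list the orthonormal Hermite polynomials $h_\alpha$ with $|\alpha|\le M$. We identify a polynomial with its coefficient vector. Given the states, the least squares estimate has error covariance
$$P^R=\frac{\sigma_v^2}{R}(\mathcal G^R)^{-1},\qquad \mathcal G^R=\frac1R\sum_{i=1}^R\phi(x_i)\phi(x_i)^\top .$$
For Gaussian noise, no unbiased estimate has a smaller covariance. Since $E\mathcal G^R=I$, the ideal value of $\|P^R\|$ is $\sigma_v^2/R$. Define $R^*=R^*(M,d)$ as the least positive integer such that
$$\Pr\big(\|P^R\|\le2\sigma_v^2/R\big)=\Pr\big(\lambda_{\min}(\mathcal G^R)\ge\tfrac12\big)\ge\tfrac12\qquad\text{for all }R\ge R^*.$$
This is the threshold that the factorial term in [1, Theorem 1] is designed to bound.

***Notation:*** Write $s=|x|^2$. A *unit* polynomial is a $p\in\mathcal P_M$ with $Ep^2=1$. It defines a probability law $\Pr_p$ through $E_pg=E[p^2g]$. The letters $c,C$ denote positive constants. They are absolute, except that in Section IV and its proofs they may depend on the fixed limiting parameters.

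## III. Concentration of Polynomials on a Shell

Set
$$s_\star=(\sqrt M+\sqrt{M+d})^2,\qquad b=s_\star-d,\qquad \delta=bM^{-2/3}.$$
The shell $s\approx s_\star$ is the farthest one on which a polynomial of order $M$ can concentrate.

**Lemma 1.**

(i) Every unit $p$ satisfies $\Pr_p(s>s_\star+19\delta)\le1/16$.

(ii) There is a unit $p_\star$ with $p_\star(-x)=(-1)^{M+1}p_\star(x)$ and $E_{p_\star}(s-s_\star)^2\le C\delta^2$.

*Proof:* See Appendix.

The polynomial $p_\star$ is a tapered sum of Laguerre polynomials. It is analogous to the tapered Krawtchouk sum in [5].

## IV. The Onset of the Curse of Variance

**Assumption 2.** In this section, $d\to\infty$ and $M^3/d\to\kappa\in[0,\infty)$. We write $\theta=e^{2\sqrt\kappa}$.

At this scale the quadratic forms of $\phi$ are governed by the single radial variable $\chi=s^M/Es^M$.

**Lemma 2.** Uniformly over unit $p$:

(i) $E_p\chi\le\theta+o(1)$;

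(ii) $\|E_p\phi\phi^\top\|_F\le Cd^{1/12}\sqrt N$, where $\|\cdot\|_F$ is the Frobenius norm.

Moreover, $E|\chi-1|\to0$, and $E_{p_\star}|\chi-\theta|\to0$ if $\kappa>0$.

*Proof:* See Appendix.

For $B\succeq0$, write $[B]_j=(N^{-1}\operatorname{tr}B^j)^{1/j}$. This is nondecreasing in $j$.

**Proposition 1.** For every unit $p$ and every $N\times N$ matrix $B\succeq0$,
$$E_p\big|\phi^\top B\phi-\chi\operatorname{tr}B\big|\le Cd^{-1/60}N[B]_4 .$$

*Proof:* See Appendix.

A radial factor is subtracted in the same way in [8], under the sampling law. To control the smallest eigenvalue we need the estimate under every law $\Pr_p$, including those that live on exponentially rare states.

**Theorem 1. Limit of the smallest eigenvalue.** Let Assumption 2 hold, and let $N/R\to y\in(0,1)$. Then, in probability,
$$\lambda_{\min}(\mathcal G^R)\to\lambda_\star(y,\theta):=\max_{w>0}\ \min\Big\{\frac1{1+w}-\frac yw,\ \frac1{1+\theta w}\Big\}.$$
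Equivalently, $R\|P^R\|/\sigma_v^2\to1/\lambda_\star$.

*Proof:* See Appendix.

The first expression in the minimum has the unique maximizer $w=\sqrt y/(1-\sqrt y)$. Its value there is the Marchenko–Pastur edge $(1-\sqrt y)^2$. Substituting this $w$ in the second expression gives
$$\lambda_\star=(1-\sqrt y)^2\quad\Longleftrightarrow\quad\theta\le1+\frac1{1-\sqrt y}.$$
For larger $\theta$, the smallest eigenvalue separates from the bulk.

### A. Sample Complexity

**Corollary 1.** Under Assumption 2,
$$\frac{R^*}{N}\to\begin{cases}6+4\sqrt2,&\theta\le1+\sqrt2,\\[4pt] \dfrac{2\theta(\theta+1)}{\theta-1},&\theta\ge1+\sqrt2.\end{cases}$$

*Proof:* See Appendix.

The first value is also the one obtained for $M=1$. The transition occurs at $\kappa=\frac14\log^2(1+\sqrt2)$, that is, at $M\approx0.579\,d^{1/3}$.

**Discussion.** The information about the coefficient of $p_\star$ comes from samples near the shell $s_\star$. There $|\phi|^2\approx\theta N$, whereas a typical sample has $|\phi|^2\approx N$. When $\theta$ is large, the other basis functions can reproduce the values of $p_\star$ at these samples with small coefficients, so the fit confuses $p_\star$ with them.

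The transition resembles that of spiked covariance models [10]. Here, however, the population Gram matrix is exactly the identity.

## V. The General Case

The squared length $|\phi(x)|^2$ depends only on $s$. We denote it by $K(s)$. Define
$$\Lambda(s)=\min_{0<\tau<1}\Big[-M\log\tau-\frac d2\log(1-\tau^2)+\frac{s\tau}{1+\tau}\Big].\tag{1}$$

**Lemma 3.** $K$ is nondecreasing, and $\log K(s)\le\Lambda(s)$ for $s\ge0$. For $0\le s\le4M+2d$, we also have $\log K(s)\ge\Lambda(s)-C\sqrt d$.

*Proof:* See Appendix.

**Proposition 2.** Let $s_-=\max(0,s_\star-C\delta)$ and $s_+=s_\star+19\delta$. For all $M,d\ge1$,
$$10^{-3}K(s_-)\le R^*\le11\,K(s_+)\log(2N).$$

*Proof:* See Appendix.

**Theorem 2. Sample complexity in all dimensions.** For all $M,d\ge1$,
$$|\log R^*-\Lambda(s_\star)|\le C(\sqrt d+M^{1/3}).$$
Furthermore:

(a) If $M\to\infty$ and $M=o(d)$, then
$$c\,e^{(2-o(1))M^{3/2}/\sqrt d}\le\frac{R^*}{N}\le C\sqrt M\,(\log N)\,e^{(2+o(1))M^{3/2}/\sqrt d}.$$

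(b) If $d\le M$, then $\log R^*=2M+\frac16\log N+O(d+M^{1/3})$.

*Proof:* See Appendix.

The term $2M$ in (b) is the exponent that appears in [5]. Our interest is in the dependence on $d$. The power $1/6$ agrees with the fixed-dimensional scaling of Hermite kernels at the caustic [11].

**Corollary 2.** Along any sequence of pairs $(M,d)$ with $N\to\infty$,
$$R^*=O(N)\iff M^3=O(d),\qquad\quad R^*=N^{1+o(1)}\iff M=o(d).$$

*Proof:* See Appendix.

**Remark 1.** For dynamics of degree $k\ge2$, the expanding basis of [1] has order $k^{T-t}M_T$ at time $t$, where $M_T$ is the terminal order. Fix $k$ and $M_T$. By Corollary 2, the sample size per step stays proportional to the number of unknowns for $\frac{\log d}{3\log k}+O(1)$ backward steps, and no longer.

## VI. Numerical Values

The following values are evaluations of Corollary 1, not simulations.

| $\lim M/d^{1/3}$ | $\le0.579$ | $1$ | $1.5$ | $2$ |
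|---|---|---|---|---|
| $\lim R^*/N$ | $11.7$ | $19.4$ | $82.9$ | $577$ |

Whenever $M\to\infty$, the hypercontractive upper bound $e^{2M+O(M^{1/3})}$ on this ratio diverges.

For $M=d$, the minimizer in (1) at $s_\star$ is $\tau\approx0.250$, and Theorem 2 gives $R^*\approx e^{2.58d}$. For comparison, $N\approx e^{1.39d}$ and $Ne^{2M}\approx e^{3.39d}$.

## VII. Conclusions and Implications

In high dimension, the two curses do not multiply. Up to order $d^{1/3}$, a constant number of samples per unknown is enough. Above that order, the Curse of Variance appears through the length of the feature vector on one distant shell.

These results concern the largest variance in a single backward step, under the additive noise model of [1]. They do not address truncation bias or the propagation of errors between steps. Theorem 1 gives no rate of convergence. When $M^3/d$ diverges slowly, the factor $\sqrt M\log N$ in Theorem 2(a) leaves a gap between the two bounds.

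## APPENDIX: Detailed Proofs

### A. Standard Facts

**(F1) Hypercontractivity [12].** A Gaussian polynomial $g$ of degree at most $m$ satisfies $\|g\|_q\le(q-1)^{m/2}\|g\|_2$ for $q\ge2$. If $X,X'$ are standard Gaussian vectors with correlation $\varrho\in[0,1]$, then $Eg(X)g(X')\le\|g\|_{1+\varrho}^2$.

**(F2) Mehler's formula.** The kernel $\mathcal M_\tau(x,x')=\sum_\alpha\tau^{|\alpha|}h_\alpha(x)h_\alpha(x')$ is the density of a $\tau$-correlated standard Gaussian pair with respect to an independent pair. In particular,
$$\mathcal M_\tau(x,x)=(1-\tau^2)^{-d/2}e^{s\tau/(1+\tau)}.$$

**(F3) Spherical harmonics [13].** The space $\mathcal P_M$ is spanned by products of a homogeneous harmonic polynomial of degree $\ell\le M$ and a polynomial in $s$ of degree at most $(M-\ell)/2$. Products with different $\ell$ are orthogonal on every centered sphere.

Let $\mathcal H$ be the part with $\ell=M$. Let $N_h$ be its dimension, $\Pi$ the orthogonal projection onto it, and $\psi=\Pi\phi$. For $d\ge2$,
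$$N-N_h\le2NM/d,\qquad|\psi|^2=N_h\chi .$$
The vector $Y=\psi/|\psi|$ depends only on $x/|x|$. It is Lipschitz in geodesic distance, with constant $\sqrt{M(M+d-2)/(d-1)}$.

**(F4) Concentration on the sphere [14].** An $A$-Lipschitz function $g$ on $S^{d-1}$ satisfies $\|g-Eg\|_q\le CA\sqrt{q/d}$ for $q\ge2$.

**(F5) Matrix Chernoff bound [15].** Let $S$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $A$, with $ES\succeq\mu I$. For $0<\varepsilon<1$,
$$\Pr\big(\lambda_{\min}(S)\le(1-\varepsilon)\mu\big)\le Ne^{-\varepsilon^2\mu/(2A)}.$$

**(F6) Marchenko–Pastur theorem [7, Theorem 2.1].** Suppose that random vectors $Z\in\mathbb R^n$ satisfy $(Z^\top BZ-\operatorname{tr}B)/n\to0$ in probability for every sequence $0\preceq B\preceq I$. If $n/R\to y$, the spectral distribution of the Gram matrix of $R$ independent copies converges to the Marchenko–Pastur law $\mu_y$.

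For $y<1$, the support of $\mu_y$ begins at $(1-\sqrt y)^2$. For $z$ below this point, $w=y\int(\lambda-z)^{-1}d\mu_y(\lambda)$ satisfies
$$z=\frac1{1+w}-\frac yw.\tag{2}$$

### B. Proof of Lemma 1

Let $L$ be the operator that multiplies $h_\alpha$ by $|\alpha|$, and let $\Delta$ be the Laplacian. In Gaussian $L^2$, multiplication by the $i$th coordinate is $\partial_i+\partial_i^*$. Hence
$$s-d=\Delta+\Delta^*+2L.$$
If $Lg=mg$, then $\sum_i\|\partial_ig\|_2^2=m\|g\|_2^2$ and $\sum_i\|\partial_i^*g\|_2^2=(m+d)\|g\|_2^2$. Factoring $\Delta$ through the gradient therefore gives
$$\|\Delta|_{\mathcal P_m}\|\le\sqrt{m(m+d)}.\tag{3}$$
So the compression $S_m$ of $s-d$ to $\mathcal P_m$ has norm at most $b_m=2m+2\sqrt{m(m+d)}$. Note that $b_M=b$ and that $b_m/m$ is decreasing. Put $j=\lceil M^{1/3}\rceil$.

(i) Let $b'=b_{M+2j}$, so that $b'\le b(1+4M^{-2/3})$. Let $T_j$ be the Chebyshev polynomial of degree $j$. Multiplication by $s$ raises the degree by two, so
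$$T_j\big((s-d)/b'\big)\,p=T_j(S_{M+2j}/b')\,p .$$
The right side has norm at most one. For $u\ge0$ we have $T_j(1+u)\ge1+j^2u$. Markov's inequality then gives $\Pr_p(s-d\ge b'(1+3/j^2))\le1/16$. Finally, $b'(1+3/j^2)\le b+19\delta$.

(ii) For bounded $M$, any unit polynomial of the required parity works, since $\|(s-d)p\|_2\le b_{M+2}\le3b$.

For large $M$, choose $\ell\in\{0,1\}$ with the parity of $M-1$. Let $e_m$, $m=\ell,\ell+2,\dots$, be the orthonormal polynomials of degree $m$ that are the $\ell$th power of the first coordinate times a polynomial in $s$ with positive leading coefficient. The Laguerre recurrence reads
$$(s-d)e_m=\beta_me_{m+2}+2me_m+\beta_{m-2}e_{m-2},\qquad\beta_m=\sqrt{(m-\ell+2)(m+\ell+d)}.$$
Take $p_\star$ proportional to $\sum_{i=0}^j\sin^2(\pi i/j)\,e_{M-1-2i}$.

In the range involved, $\beta_m=\sqrt{M(M+d)}\,(1+O(j/M))$ and $m=M(1+O(j/M))$. The coefficient sequence, extended by zero, has second differences $O(j^{-2})$ and squared norm of order $j$. Hence
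$$\|(s-d-b)p_\star\|_2\le Cb\,(j^{-2}+j/M)\le C\delta.\qquad\blacksquare$$

### C. Proof of Lemma 2

For $\eta\ge0$, let $p_\eta(x)=p(\sqrt{1+\eta}\,x)$. The Hermite generating function $e^{a\cdot x-|a|^2/2}$ shows that $p_\eta=(1+\eta)^{L/2}e^{\eta\Delta/2}p$. If $\eta=(2+o(1))M/d$, then (3) gives
$$\|p_\eta\|_2^2\le(1+\eta)^Me^{\eta\sqrt{M(M+d)}}=\theta+o(1).\tag{4}$$
We will also use
$$d^M\le Es^M=\prod_{i=0}^{M-1}(d+2i)\le d^Me^{M^2/d}.\tag{5}$$

(i) By (5), $\chi\le e^{M(s/d-1)}$. Take $1+\eta=(1-2M/d)^{-1}$. A change of variables gives
$$E_p\chi\le e^{-M}(1+\eta)^{d/2}\|p_\eta\|_2^2=e^{O(M^2/d)}\|p_\eta\|_2^2\le\theta+o(1).$$

(ii) Put $\tau^2=M/(M+d)$. Eventually $\tau<1/3$, so the Mehler series converges in $L^4$ by (F1). For independent $x,x'$,
$$\|E_p\phi\phi^\top\|_F^2\le\tau^{-2M}\sum_{\alpha,\beta}\tau^{|\alpha|+|\beta|}(E_ph_\alpha h_\beta)^2=\tau^{-2M}E\big[p(x)^2p(x')^2\mathcal M_\tau(x,x')^2\big].$$
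The function $(1-\tau^2)^d\mathcal M_\tau^2$ is a probability density with respect to the independent pair. Under it, the vectors $(x\pm x')/\sqrt2$ are independent Gaussians with coordinate variances $(1\pm\tau)/(1\mp\tau)$. Thus $x$ and $x'$ have coordinate variance $1+2M/d$ and correlation $\varrho=2\tau/(1+\tau^2)$.

Take $\eta=2M/d$. By (F1), the expectation of $p(x)^2p(x')^2$ under this law is at most
$$\|p_\eta\|_{2+2\varrho}^4\le(1+2\varrho)^{2M}\|p_\eta\|_2^4 .$$
This is bounded, by (4) and because $\varrho M=O(1)$. Stirling's formula gives $\tau^{-2M}(1-\tau^2)^{-d}\le C\sqrt M\,N\le Cd^{1/6}N$, which proves (ii).

Next, $E\chi=1$ and $E\chi^2=\prod_{i<M}\frac{d+2M+2i}{d+2i}\le e^{2M^2/d}\to1$. Hence $E|\chi-1|\to0$.

If $\kappa>0$, then $M\to\infty$. Lemma 1(ii) gives $(s-d)/\sqrt{Md}\to2$ in $\Pr_{p_\star}$-probability. By (5), $\chi\to\theta$ in the same sense. Together with (i), this yields
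$$E_{p_\star}|\chi-\theta|=E_{p_\star}(\chi-\theta)+2E_{p_\star}(\theta-\chi)_+\to0.\qquad\blacksquare$$

### D. Proof of Proposition 1

We first prove that
$$E_p|\phi^\top B\phi-\chi\operatorname{tr}B|\le Cd^{-1/8}N\|B\|.\tag{6}$$
Let $\zeta=\phi-\psi$ and $g=Y^\top BY-\operatorname{tr}(B\Pi)/N_h$. Then
$$|\phi^\top B\phi-\chi\operatorname{tr}B|\le N_h\chi|g|+\|B\|\big(2|\psi||\zeta|+|\zeta|^2+(N-N_h)\chi\big).$$
By Lemma 2 and (F3), $E_p|\psi|^2\le CN$ and
$$E_p|\zeta|^2\le\sqrt{N-N_h}\;\|E_p\phi\phi^\top\|_F\le Cd^{-1/4}N.$$
By Cauchy–Schwarz, the term containing $\|B\|$ contributes at most $Cd^{-1/8}N\|B\|$.

The function $g$ has mean zero on the sphere and Lipschitz constant at most $C\sqrt M\|B\|$. So (F4) gives $\|g\|_{M+1}\le CM\|B\|/\sqrt d$.

The function $p^2\chi=|p\psi|^2/N_h$ is a sum of squares of polynomials of degree at most $2M$. Applying (F1) to each square gives
$$\|p^2\chi\|_{1+1/M}\le(1+2/M)^{2M}E_p\chi\le C.$$
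By Hölder's inequality, $E_p\chi|g|\le Cd^{-1/6}\|B\|$. This proves (6).

Now scale $B$ so that $[B]_4=1$. Write $B=B'+B''$, where $B''$ is the spectral part with eigenvalues above $d^{1/10}$. By (6), $B'$ contributes at most $Cd^{-1/40}N$.

The other part satisfies $\|B''\|_F\le d^{-1/10}\sqrt N$ and $\operatorname{tr}B''\le d^{-3/10}N$. By Lemma 2,
$$E_p[\phi^\top B''\phi+\chi\operatorname{tr}B'']\le Cd^{1/12-1/10}N=Cd^{-1/60}N.\qquad\blacksquare$$

### E. Proof of Theorem 1: Lower Bound

We use the rank-one barrier method of [16], [17] and [9]. Our barrier is a matrix, and we track a second potential so that Proposition 1 remains applicable.

*The barrier.* Fix $0<z<\lambda_\star$. Choose $w,\varepsilon>0$ such that
$$z+2\varepsilon<\min\Big\{\frac1{1+w}-\frac yw,\ \frac1{1+\theta w}\Big\},$$
and set
$$D=\frac{\Pi}{1+w}+\frac{I-\Pi}{1+\theta w}-2\varepsilon I.$$
By (F3), the matrix $E[\phi\phi^\top/(1+w\chi)]$ is block diagonal with respect to $\mathcal H\oplus\mathcal H^\perp$. On $\mathcal H$ it is the scalar $E[\chi/(1+w\chi)]$, which tends to $1/(1+w)$. For every unit $p$, Jensen's inequality and Lemma 2(i) give $E_p(1+w\chi)^{-1}\ge(1+\theta w)^{-1}-o(1)$. Therefore
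$$E\frac{\phi\phi^\top}{1+w\chi}\succeq D+(2\varepsilon-o(1))I.\tag{7}$$

Define
$$X_0=R(D-zI),\qquad X_{k+1}=X_k-D+\phi(x_{k+1})\phi(x_{k+1})^\top .$$
Then $X_R=R(\mathcal G^R-zI)$, and we must show that $X_R\succ0$ with probability tending to one.

Put $B_k=X_k^{-1}$ and $\Phi_k=N^7\operatorname{tr}B_k^8$. Initially $X_0\succ0$, $\Phi_0=O(1)$, and
$$\operatorname{tr}B_0\to\frac{y}{(1+w)^{-1}-2\varepsilon-z}<w.\tag{8}$$
Let $\nu$ be the first $k\le R$ at which $\operatorname{tr}B_k>w$ or $\Phi_k>\log d$. Set $\nu=R$ if there is no such $k$.

*One step.* Let $k<\nu$ and suppose $X_k\succ0$. Then $\|B_k\|\le(N^{-7}\log d)^{1/8}=o(1)$. Since $0\preceq D\preceq I$, the matrix $A=(X_k-D)^{-1}$ satisfies
$$0\prec A\preceq(1+o(1))B_k.$$
In particular $X_{k+1}\succ0$, so by induction $X_\nu\succ0$. We also have $\operatorname{tr}A\le w+o(1)$ and $N[A]_8\le2(\log d)^{1/8}$.

Put $a_k=\operatorname{tr}A^2$, so that $a_k\le4(\log d)^{1/4}/N$. Apply Proposition 1 to $A$ and to $A^2$, noting that $[A^2]_4=[A]_8^2$. With (7) and Lemma 2(i), this gives, for large $d$,
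$$E\frac{\phi\phi^\top}{1+\phi^\top A\phi}\succeq D+\varepsilon I,\qquad E\big[(\phi^\top A^2\phi)\,\phi\phi^\top\big]\preceq\Big(Ca_k+\frac1N\Big)I.\tag{9}$$
Here $\phi=\phi(x_{k+1})$, and $A$ is held fixed.

The map $X\mapsto\operatorname{tr}X^{-j}$ is convex on positive definite matrices. Its tangent at $X_k-D$ gives
$$\operatorname{tr}A^j\le\operatorname{tr}B_k^j+j\operatorname{tr}(A^{j+1}D).\tag{10}$$
By the Sherman–Morrison formula, $B_{k+1}=A-uu^\top$ with $u=A\phi/\sqrt{1+\phi^\top A\phi}$.

For $0\le r\le1$, let $A_r=A-ruu^\top\succ0$. Then
$$\frac{d^2}{dr^2}\operatorname{tr}A_r^8=8\sum_{i=0}^6(u^\top A_r^iu)(u^\top A_r^{6-i}u)\le56|u|^2\,u^\top A_r^6u\le56|u|^2\,u^\top A^6u.$$
The first inequality is Hölder's. The second holds because $u^\top A_r^6u$ has derivative $-\sum_{i=0}^5(u^\top A_r^iu)(u^\top A_r^{5-i}u)\le0$. Taylor's formula now gives
$$\operatorname{tr}B_{k+1}^8\le\operatorname{tr}A^8-\frac{8\,\phi^\top A^9\phi}{1+\phi^\top A\phi}+28(\phi^\top A^2\phi)(\phi^\top A^8\phi).$$
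Also $\operatorname{tr}B_{k+1}=\operatorname{tr}A-|u|^2$. Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ samples. Combining these formulas with (9) and (10), we obtain
$$E[\operatorname{tr}B_{k+1}\mid\mathcal F_k]\le\operatorname{tr}B_k-\varepsilon a_k,\tag{11}$$
$$\operatorname{Var}(\operatorname{tr}B_{k+1}\mid\mathcal F_k)\le a_k(Ca_k+1/N)\le C\sqrt{\log d}\,/N^2,\tag{12}$$
$$E[\Phi_{k+1}\mid\mathcal F_k]\le(1+Ca_k+C/N)\,\Phi_k.\tag{13}$$

*Neither stopping condition occurs.* By (11) and (12), $\operatorname{tr}B_\nu$ is at most $\operatorname{tr}B_0$ plus a stopped martingale with mean zero and variance $O(\sqrt{\log d}/N)$. By (8), $\Pr(\operatorname{tr}B_\nu>w)\to0$.

Summing (11) gives $E\sum_{k<\nu}a_k\le w/\varepsilon$. By (13), the process $\Phi_k\prod_{i<k}(1+Ca_i+C/N)^{-1}$, stopped at $\nu$, is a nonnegative supermartingale. Since $R=O(N)$, these two facts show that $\Phi_\nu$ is bounded in probability. Hence $\Pr(\Phi_\nu>\log d)\to0$.

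With probability tending to one, therefore, $\nu=R$ and $\lambda_{\min}(\mathcal G^R)>z$.

*The harmonic block.* The same argument applies on $\mathcal H$ alone, with $\psi$ in place of $\phi$. The constraint involving $\theta$ is then absent. So the restriction $\mathcal G_h^R$ of the Gram matrix to $\mathcal H$ satisfies $\lambda_{\min}(\mathcal G_h^R)\ge(1-\sqrt y)^2-o(1)$ in probability.

Inequality (6) with $p=1$, together with $E|\chi-1|\to0$, verifies the hypothesis of (F6) for $\psi$. Consequently,
$$\lambda_{\min}(\mathcal G_h^R)\to(1-\sqrt y)^2\quad\text{in probability}.\tag{14}$$

### F. Proof of Theorem 1: Upper Bound

Since $\lambda_{\min}(\mathcal G^R)\le\lambda_{\min}(\mathcal G_h^R)$, (14) settles the case $\lambda_\star=(1-\sqrt y)^2$.

Otherwise $\kappa>0$. Fix $\lambda_\star<z<(1-\sqrt y)^2$, and let $w$ be as in (F6). By (2) and the definition of $\lambda_\star$,
$$\frac1{1+\theta w}\le\lambda_\star<z.\tag{15}$$

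*A test polynomial.* Let $\Psi$ be the $N_h\times R$ matrix with columns $\psi_i=\psi(x_i)$, and put $H=\Psi\Psi^\top-RzI$. By (14), the event $\Omega=\{H\succeq cRI\}$ has probability tending to one for a small $c>0$. On $\Omega$, the matrix $Q=\Psi^\top H^{-1}\Psi$ has norm at most $1+z/c$.

Let $g\in\mathbb R^R$ have entries $g_i=p_\star(x_i)$. By parity, $p_\star\perp\mathcal H$. On $\Omega$, the quadratic form of $R(\mathcal G^R-zI)$ at the polynomial $p_\star-H^{-1}\Psi g$ equals
$$g^\top(I-Q)g-Rz.$$
By (15), it suffices to show that $R^{-1}g^\top(I-Q)g\to(1+\theta w)^{-1}$ in probability.

By (F1), $Eg_i^4\le9^M$. This is $o(R)$, because $R\ge N\ge(d/M)^M$. In particular, $R^{-1}\sum_ig_i^2\to1$ in probability.

*Off-diagonal terms.* Multiply the states $x_i$ by independent random signs. This preserves their joint law and the matrix $H$. Since $p_\star$ and $\psi$ have opposite parities, it multiplies $g_i\psi_i$ by the $i$th sign.

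On $\Omega$, the sum $\sum_{i\ne j}g_ig_jQ_{ij}$ therefore has mean zero over the signs. Its variance over the signs is
$$2\sum_{i\ne j}g_i^2g_j^2Q_{ij}^2\le2\|Q\|^2\sum_ig_i^4\le C\sum_ig_i^4 .$$
The right side has expectation $o(R^2)$. So the off-diagonal terms are $o(R)$ in probability.

*Diagonal terms.* Let $H_i=H-\psi_i\psi_i^\top$. Apply (14) and (F6) to $R-1$ samples. For some sequence $\eta_d\to0$, the event
$$\Omega_i=\{H_i\succeq cRI,\ |\operatorname{tr}H_i^{-1}-w|\le\eta_d\}$$
has probability tending to one. It is contained in $\Omega$ and is independent of $x_i$.

On $\Omega_i$ we have $1-Q_{ii}=(1+q_i)^{-1}$, where $q_i=\psi_i^\top H_i^{-1}\psi_i\ge0$. Thus
$$E\Big[g_i^2\mathbf 1_\Omega\Big|1-Q_{ii}-\frac1{1+\theta w}\Big|\Big]\le C\Pr(\Omega_i^c)+E\big[g_i^2\mathbf 1_{\Omega_i}|q_i-\theta w|\big].$$
Condition on the other samples and apply (6) with $p=p_\star$ and $B=H_i^{-1}$, extended by zero. The last term is then at most
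$$Cd^{-1/8}+CE_{p_\star}|\chi-\theta|+\theta\eta_d,$$
which tends to zero by Lemma 2. Averaging over $i$ completes the proof of Theorem 1. $\blacksquare$

### G. Proof of Corollary 1

Let
$$y_\star=\max_{0<w\le1/\theta}\Big(\frac w{1+w}-\frac w2\Big).$$
The definition of $\lambda_\star$ shows that $\lambda_\star>1/2$ for $y<y_\star$, and $\lambda_\star<1/2$ for $y>y_\star$. The maximizer is $w=\min(\sqrt2-1,1/\theta)$, so $1/y_\star$ is the stated limit. Theorem 1 immediately gives $\liminf R^*/N\ge1/y_\star$.

Now fix $r>1/y_\star$. The function $\lambda_\star$ is nonincreasing in $y$. Applying Theorem 1 along subsequences, we find $\eta>0$ such that $\Pr(\lambda_{\min}(\mathcal G^R)\ge\frac12+\eta)\to1$ uniformly for $rN\le R\le3rN$.

Split any larger sample into blocks with sizes in this range. The fraction of samples that lie in failing blocks has mean $o(1)$, and every block contributes a positive semidefinite matrix. By Markov's inequality, $\Pr(\lambda_{\min}(\mathcal G^R)\ge\frac12)\to1$ uniformly for $R\ge rN$. $\blacksquare$

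### H. Proof of Lemma 3

Write $F(\tau)=\mathcal M_\tau(x,x)=\sum_n\pi_n\tau^n$. Then $\pi_n\ge0$ and $K=\sum_{n\le M}\pi_n\le\tau^{-M}F(\tau)$, which is the upper bound.

The quantity $K(s)$ is the coefficient of $\tau^M$ in $F/(1-\tau)$. So $K'(s)$ is the coefficient of $\tau^{M-1}$ in $(1-\tau^2)^{-(d+2)/2}e^{s\tau/(1+\tau)}$. This is nonnegative by (F2) in dimension $d+2$.

For the lower bound, give the integer $n$ probability $\pi_n\tau^n/F(\tau)$. Put $\xi=(1-\tau)/(1+\tau)$. Differentiating $\log F$ gives the mean and variance
$$\mu=\frac{d(1-\xi)^2}{4\xi}+\frac{s(1-\xi^2)}4,\qquad\sigma^2=\frac{d(1-\xi^2)^2}{8\xi^2}+\frac{s\xi(1-\xi^2)}4.$$
By continuity, we can choose $\tau$ with $\mu+2\sigma=M$. Chebyshev's inequality puts probability at least $3/4$ on $[M-4\sigma,M]$. Hence
$$K\ge\tfrac34F(\tau)\tau^{-M+4\sigma}\ge\tfrac34e^{\Lambda(s)}\tau^{4\sigma}.$$

It remains to bound $\sigma\log(1/\tau)$. Multiply $M=\mu+2\sigma$ by $4\xi$ and use $s\le4M+2d$. This gives
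$$s\xi^3\le3d+8\sqrt{d/8+s\xi^3/4},$$
so $s\xi^3\le Cd$. Finally, $\log(1/\tau)=2\operatorname{artanh}\xi\le2\xi/\sqrt{1-\xi^2}$. Therefore $\sigma^2\log^2(1/\tau)\le d/2+s\xi^3\le Cd$. $\blacksquare$

### I. Proof of Proposition 2

*Upper bound.* We truncate, as in [4]. Discarding the samples with $s>s_+$ can only decrease the Gram matrix. The truncated summands have norm at most $K(s_+)$. By Lemma 1(i), each has mean at least $\frac{15}{16}I$. By (F5) with $\varepsilon=7/15$, the failure probability is at most $Ne^{-R/(10K(s_+))}$, which gives the bound.

*Lower bound.* Choose the constant in $s_-$ so that $\Pr_{p_\star}(s<s_-)\le10^{-3}$. Let $K_-=K(s_-)$, and suppose that $r=R/K_-\le10^{-3}$. Write $\phi_i=\phi(x_i)$, and set
$$u_i=\frac{p_\star(x_i)\,\phi_i}{|\phi_i|^2}\,\mathbf 1\{|\phi_i|^2\ge K_-\},\qquad u=\sum_{i=1}^Ru_i .$$
Then $E|u_i|^2\le1/K_-$. Also $|Eu_i|\le1/K_-$, because
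$$0\preceq E\big[\phi\phi^\top|\phi|^{-2}\mathbf 1\{|\phi|^2\ge K_-\}\big]\preceq I/K_-.$$
By independence, both $E|u|^2$ and $E|u-u_i|^2$ are at most $r+r^2$.

The polynomial $p_\star-u$ takes the values
$$(p_\star-u)(x_i)=p_\star(x_i)\mathbf 1\{|\phi_i|^2<K_-\}-\langle u-u_i,\phi_i\rangle.$$
Since $K$ is nondecreasing, the first term has second moment at most $10^{-3}$. Since $\phi_i$ is isotropic and independent of $u-u_i$, the second term has second moment at most $r+r^2$. The empirical mean square of $p_\star-u$ therefore has expectation below $0.005$.

By Markov's inequality, with probability above $0.8$, this mean square is at most $0.1$ and $|u|\le0.1$. On that event, $\lambda_{\min}(\mathcal G^R)\le0.1/0.81<1/2$. $\blacksquare$

### J. Proof of Theorem 2

The function $\Lambda$ is nondecreasing and $\frac12$-Lipschitz. We also have
$$4M+d\le s_\star\le4M+2d,\qquad\delta\le4M^{1/3}+2\sqrt d,\qquad N\le2^{M+d}.$$
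The first assertion now follows from Lemma 3 and Proposition 2.

(a) Here $s_\pm=d+(2+o(1))\sqrt{Md}$ and $M^2/d=o(M^{3/2}/\sqrt d)$. By (F3) and (5),
$$K(s_-)\ge N_h(s_-/d)^Me^{-M^2/d}\ge cNe^{(2-o(1))M^{3/2}/\sqrt d}.$$
Taking $\tau=M/d$ in (1) gives $K(s_+)\le(ed/M)^Me^{(2+o(1))M^{3/2}/\sqrt d}$. Since $N\ge d^M/M!\ge(ed/M)^M/(e\sqrt M)$, Proposition 2 gives both bounds.

(b) In the variable $\xi=(1-\tau)/(1+\tau)$,
$$\Lambda(s_\star)=2M+\min_{0<\xi<1}\Big[2M(\operatorname{artanh}\xi-\xi)+\frac d2\log\frac1\xi\Big]+O(d).$$
The minimum equals $\frac d6\log(M/d)+O(d)$. For the lower bound, use $\operatorname{artanh}\xi-\xi\ge\xi^3/3$ and minimize. For the upper bound, take $\xi=\frac12(d/M)^{1/3}$. Finally, $\log N=d\log(M/d)+O(d)$ when $d\le M$. $\blacksquare$

### K. Proof of Corollary 2

After passing to subsequences, it suffices to consider three cases.

If $M^3/d$ converges, Corollary 1 gives $R^*\asymp N$.

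If $M^3/d\to\infty$ and $M=o(d)$, Theorem 2(a) gives $R^*/N\to\infty$. Since $\log N\ge M\log(d/M)$, it also gives $R^*=N^{1+o(1)}$.

Suppose finally that $M\ge ad$ for a fixed $a>0$, so that $M\to\infty$. The expression in (1) is convex in $\log\tau$. At $s=d+2M$ it is stationary at $\tau=M/(M+d)$. Using $N\le\tau^{-M}(1-\tau)^{-d}$, we obtain
$$\Lambda(s_\star)\ge\Lambda(d+2M)\ge\log N+M-\frac d2\log\Big(1+\frac{2M}d\Big)\ge\log N+a'M,$$
where $a'>0$ depends only on $a$. The error in Theorem 2 is $o(M)$, and $\log N=O(M)$. Hence $\liminf\log R^*/\log N>1$. $\blacksquare$
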